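\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Static Boundary Feedback for Multi-Dimensional Hyperbolic Balance Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Optimal Decay Rate and Finite-Time Stabilization}
\maketitle

\begin{abstract}
We study feedback laws without memory for linear symmetric hyperbolic balance laws in $d\ge2$ dimensions. The laws may be nonlocal along the boundary and are understood as boundary conditions in the graph space of the operator. We assume that the controlled boundary contains a point with an evanescent mode or, for diagonal systems with nonzero velocities, a point where a characteristic touches the domain from outside. We prove that the optimal decay rate under such static feedback equals the smaller of the optimal rates of linear open-loop control for the system and for its adjoint. If both are null controllable by linear controls, and the uncontrolled boundary is empty or conservative, then a static feedback brings every solution to rest in finite time. The source term need not be dissipative. The corresponding statements are false in one dimension. As examples, with control on the whole boundary, we treat transport systems with constant nonzero velocities and any continuous coupling in strictly convex domains, and the Euler equations linearized at a constant nonzero subsonic flow.
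\end{abstract}

\section{Introduction}

The simplest boundary controller for a hyperbolic system is static: it computes the incoming variables from the current outgoing ones. In one dimension such laws are analyzed with weighted Lyapunov functions \cite{CAB,BC}, and their power is limited. Bastin and Coron \cite{BC} found a controllable $2\times2$ system that no static law stabilizes once the interval is long enough, see also \cite{HWZ}. Backstepping removes this limit \cite{CVKB,HDVK}, but it needs the full state or an observer.

Herty and Thein \cite{HT1} carried the Lyapunov approach to diagonal systems in several dimensions, under a condition linking the weights to the source term. They treated symmetric systems by a linear matrix inequality in \cite{HT2}, which for the barotropic Euler equations requires a supersonic flow. Yang and Yong \cite{YY1,YY2} use a relaxation structure, and Yang \cite{Y} passes from strict Lyapunov inequalities to quasilinear stability. Belhadjoudja \cite{Bel} obtains finite-time stabilization by full-state backstepping when all velocities are collinear.

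The controls in \cite{HT1} have a feature with no analogue on an interval. They are static, but they involve integrals over the outflow boundary and are thus nonlocal in space. We ask which systems can be stabilized by laws with these two properties, and how fast. The results above give sufficient conditions. To our knowledge no necessary and sufficient one has been published.

Our answer is that for $d\ge2$, under a condition at a single boundary point, the absence of memory costs nothing in the decay rate. A static law exists exactly when the system and its adjoint are stabilizable by linear open-loop controls, and the optimal rates agree. If the uncontrolled boundary is empty or conservative, the same equivalence holds for finite-time stabilization. The reason is that the system has infinitely many almost stationary boundary layers, in which the state of a controller can be stored. The result is an existence theorem. The feedback is not explicit, and we do not claim that its gain is bounded on $L^2(\partial\Omega)$, see Remark \ref{rem:form}.

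Several known ideas enter. In finite dimensions, static and dynamic output feedback differ by a coupling condition between two Lyapunov matrices \cite{IS}, and delays can replace controller states \cite{KNMM}. The spectral freedom of extensions with infinite deficiency indices is studied in \cite{BNW}. We use the extension theorem of Phillips \cite{Ph}, a factorization norm of the kind that occurs in Paulsen's similarity theorem \cite{Pau}, and the Baire category form of convex integration, as in \cite{DS}. The main theorem is stated in Section \ref{sec:thm} and proved in Section \ref{sec:prf}. Section \ref{sec:app} contains the examples.

\section{Static Stabilization of Multi-Dimensional Linear Hyperbolic Balance Laws}\label{sec:thm}

Let $\Omega\subset\R^d$ be a bounded smooth domain with outer normal $\nn$. Consider
\begin{equation}\label{eq:sys}
\partial_tw+\cL w=0,\qquad \cL w:=\sum_{j=1}^d\A^{(j)}(x)\partial_jw+\B(x)w .
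\end{equation}
The real $n\times n$ matrices $\A^{(j)}$ are symmetric and smooth on $\R^d$, and $\B$ is continuous on $\overline\Omega$. We write $\A(x,\xi)=\sum_j\xi_j\A^{(j)}(x)$ and $H=L^2(\Omega;\R^n)$. The formal adjoint is $\cL'v=-\sum_j\partial_j(\A^{(j)}v)+\B^Tv$. Note that $\cL+\cL'$ is multiplication by a continuous matrix.

Control and measurement take place on an open set $\Gamma\subset\partial\Omega$. On $\partial\Omega\setminus\Gamma$ we fix a maximally dissipative condition $w(x)\in\mathcal N(x)$. That is, the quadratic form of $\A(x,\nn)$ is nonnegative on the subspace $\mathcal N(x)$ and nonpositive on $\mathcal N'(x):=(\A(x,\nn)\mathcal N(x))^\perp$. The zero inflow condition of \cite{HT1} is an example. The condition is \emph{conservative} if the form vanishes on both subspaces. Let
\[
\cD:=\{w\in C^1(\overline\Omega;\R^n):\ w=0\text{ on }\Gamma,\ w\in\mathcal N\text{ on }\partial\Omega\setminus\Gamma\},
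\]
and define $\cD'$ in the same way with $\mathcal N'$. By Green's formula there is $\lambda_0\ge0$ such that, for $w\in\cD$ and $v\in\cD'$,
\begin{equation}\label{eq:pair}
\la\cL w,v\ra=\la w,\cL'v\ra,\qquad \la\cL w,w\ra\ge-\lambda_0\|w\|^2,\qquad\la\cL'v,v\ra\ge-\lambda_0\|v\|^2 .
\end{equation}

A \emph{solution} is a weakly continuous $H$-valued function $w(t)$ with $\frac{\mathrm d}{\mathrm dt}\la w,v\ra=-\la w,\cL'v\ra$ for all $v\in\cD'$. It satisfies \eqref{eq:sys} and the fixed boundary condition weakly. Nothing is prescribed on $\Gamma$, so every control is allowed. \emph{Adjoint solutions} are defined by exchanging $(\cL,\cD)$ and $(\cL',\cD')$.

A \emph{family} is a weakly continuous function of time whose values are bounded operators on $H$. A \emph{linear control strategy} is a family $S(t)$, $t\ge0$, such that $S(0)=I$ and $S(\cdot)w_0$ is a solution for every $w_0\in H$. Open-loop controls of minimal norm and linear state feedbacks give such families. Put
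\begin{align*}
\omega_c&:=\sup\{\omega\in\R:\ \text{some linear control strategy has }\textstyle\sup_te^{\omega t}\|S(t)\|<\infty\},\\
T_c&:=\inf\{T>0:\ \text{some linear control strategy vanishes for }t\ge T\},
\end{align*}
with $\inf\emptyset=\infty$. Let $\omega_o$ and $T_o$ be the same quantities for the adjoint system. They measure detectability and final-state observability from $\Gamma$.

Let $\cL_{\max}$ be the Hilbert space adjoint of $\cL'|_{\cD'}$. A \emph{static feedback} is a subspace $V$ with
\begin{equation}\label{eq:static}
\cD\subset V\subset D(\cL_{\max})
\end{equation}
such that $-\cL_{\max}|_V$ generates a $C_0$-semigroup $S_V$ on $H$. The second inclusion says that the feedback acts only on $\Gamma$. The first says that it measures only on $\Gamma$, because adding an element of $\cD$ to $w$ does not affect whether $w\in V$. Thus $w(t)\in V$ is a linear relation between the boundary values at the single time $t$. We define $\omega_s$ and $T_s$ like $\omega_c$ and $T_c$, but admit only the semigroups $S_V$.

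We assume that one of the following conditions holds at some point $x_0\in\Gamma$.
\begin{itemize}
\item[(E)] The matrix $\A(x_0,\nn)$ is invertible, and for some $\xi\in\R^d$ the polynomial $\lambda\mapsto\det\A(x_0,\xi+\lambda\nn)$ has a non-real zero.
\item[(G)] The system is diagonal, $\A(x,\xi)=\operatorname{diag}(\mathbf a_i(x)\cdot\xi)$, and $\mathbf a_i(x_0)\ne0$ for all $i$. The integral curve of one field, say $\mathbf a_1$, through $x_0$ lies outside $\overline\Omega$ for all small nonzero times.
\end{itemize}
Neither condition involves $\B$, and neither can hold for $d=1$. If $d\ge2$ and $\cL$ is elliptic, then (E) holds at every boundary point.

\begin{thm}\label{thm:main}
Let $d\ge2$ and assume (E) or (G).
\begin{enumerate}
\item[(i)] We have
\[
\omega_s=\min\{\omega_c,\omega_o\}.
\]
In particular, an exponentially stabilizing static feedback exists if and only if $\omega_c>0$ and $\omega_o>0$.
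\item[(ii)] Suppose also that $\Gamma=\partial\Omega$ or that the fixed boundary condition is conservative. Then
\[
\max\{T_c,T_o\}\le T_s\le T_c+T_o .
\]
In particular, a static feedback that brings all solutions to rest in a finite time exists if and only if $T_c$ and $T_o$ are finite.
\end{enumerate}
\end{thm}

Remark \ref{rem:form} writes the feedback as a map from outgoing to incoming data. Remark \ref{rem:dyn} compares it with dynamic controllers.

\section{Proof of Theorem \ref{thm:main}}\label{sec:prf}

For a family $F$ we write $\D F=G$ and $\D'F=G$ if, respectively, in the sense of distributions,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\la Fx,v\ra+\la Fx,\cL'v\ra&=\la Gx,v\ra&&(x\in H,\ v\in\cD'),\\
\tfrac{\mathrm d}{\mathrm dt}\la Fw,y\ra+\la F\cL w,y\ra&=\la Gw,y\ra&&(w\in\cD,\ y\in H).
\end{align*}
We call $F$ \emph{two-sided} if $\D F=\D'F=0$. This means that every $F(\cdot)x$ is a solution and every $F(\cdot)^*y$ is an adjoint solution. Integrals of families are taken weakly. We write $(a\otimes b)x=\la x,b\ra a$.

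Each $S_V$ is two-sided by \eqref{eq:static}. Hence $\omega_s\le\min\{\omega_c,\omega_o\}$ and $T_s\ge\max\{T_c,T_o\}$. Conversely, a two-sided semigroup with $S(0)=I$ is weakly and therefore strongly continuous \cite[Thm.~I.5.8]{EN}. Differentiating the two identities at $t=0$ shows that it equals $S_V$ for a static feedback $V$. So we have to construct two-sided semigroups.

We treat both parts at once. In each case we have families $S_c,S_o$ with
\[
S_c(0)=S_o(0)=I,\qquad \D S_c=0,\qquad \D'S_o=0,
\]
where $S_o^*$ is a strategy for the adjoint system.
\begin{itemize}
\item In case (i) we fix $\omega<\min\{\omega_c,\omega_o\}$ and replace $\B$ by $\B-\omega I$. Then $S_c$ and $S_o$ can be chosen to decay exponentially, and we need a bounded semigroup. A function of time is called \emph{admissible} if it decays exponentially.
\item In case (ii) we fix $T>T_c+T_o$ and let $S_c,S_o$ vanish after times $T_1,T_2$ with $T_1+T_2<T$. We need a semigroup that vanishes at $T$. A function is called \emph{admissible} if it vanishes after some time $T'<T$.
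\end{itemize}

We first construct boundary layers and one two-sided family $S$. Its defect $S(t+r)-S(t)S(r)$ is the part of the past that a controller has to remember. We then show that this defect can be stored in a layer without losing a uniform bound. A category argument produces a family with no defect.

\subsection{Constructing the Boundary Layers}

Let $\mathcal E$ be the space of functions in $C^1(\overline\Omega;\R^n)$ that vanish on $\partial\Omega\setminus\Gamma$. Green's formula has no boundary term when $\mathcal E$ is paired with $\cD$ or $\cD'$.

\begin{lem}\label{lem:layer}
There are unit vectors $e_k\rightharpoonup0$ in $H$ and $p_k,g_k,p_k',g_k'\in\mathcal E$ such that
\[
p_k-e_k,\quad \cL p_k,\quad g_k,\quad \cL g_k-p_k,\qquad p_k'-e_k,\quad\cL'p_k',\quad g_k',\quad\cL'g_k'-p_k'
\]
all tend to zero in $H$.
\end{lem}

\begin{proof}
Consider the seminorm $|f|_*:=\inf_{g\in\mathcal E}(\|g\|+\|\cL g-f\|)\le\|f\|$. Using $\cL'$ instead gives an equivalent one, since $\cL+\cL'$ is bounded. It suffices to find unit vectors $e_k\in\mathcal E$ with
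\begin{equation}\label{eq:negl}
|e_k|_*+|\cL e_k|_*+|\cL'e_k|_*\to0 .
\end{equation}
Indeed, the first term provides $g_k$ and $g_k'$. The other two provide small corrections that turn $e_k$ into $p_k$ and $p_k'$. Moreover $\la e_k,\varphi\ra=\la g_k,\cL'\varphi\ra+o(1)\to0$ for $\varphi\in C_c^\infty(\Omega)$.

\emph{Condition (E).} Flatten the boundary near $x_0=0$, so that $\Omega$ is given by $x_d>0$. Write $x=(x',x_d)$ and keep the notation $\A^{(j)}$. Then $\A^{(d)}$ is invertible near $0$, and there is $\eta\in\R^{d-1}\setminus\{0\}$ such that
\[
M(x'):=-i\,\A^{(d)}(x',0)^{-1}\sum_{j<d}\eta_j\A^{(j)}(x',0)
\]
has an eigenvalue with negative real part at $x'=0$. Here we use that non-real zeros of a real polynomial come in conjugate pairs.

A \emph{profile} is a continuous $\mathbb C^n$-valued function $f(x',\theta)$, $\theta\ge0$, that decays exponentially in $\theta$ and is supported in a fixed small neighborhood of $x'=0$. With a fixed cutoff $\zeta$ equal to one near $0$, put
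\[
[f]_k:=k^{1/2}\zeta(x_d)\operatorname{Re}\big(e^{ik\eta\cdot x'}f(x',kx_d)\big).
\]
Then $\|[f]_k\|\le C\|f\|_{L^2}$. By the Riemann--Lebesgue lemma, $\liminf\|[f]_k\|>0$ if $f\neq0$. Suppose that $f$ and all its derivatives are profiles. Taylor expansion of the coefficients in $x_d=\theta/k$ gives
\begin{equation}\label{eq:wkb}
\cL[f]_k=k\big[\A^{(d)}(x',0)(\partial_\theta-M)f\big]_k+[f_1]_k+o(1)\quad\text{in }H
\end{equation}
with a profile $f_1$ independent of $k$. The same holds for $-\cL'$.

We claim that $|[f]_k|_*\to0$ for every profile. By density in $L^2$ we may take $f$ smooth with compact support. Solve the ODE $\A^{(d)}(x',0)(\partial_\theta-M)h=f$ with $h=0$ for large $\theta$. By \eqref{eq:wkb}, $g=k^{-1}[h]_k$ satisfies $g\to0$ and $\cL g-[f]_k\to0$. This proves the claim.

Let $\pi(x')$ be the Riesz projection of $M(x')$ for the eigenvalues near the one chosen above. It is smooth near $0$. Put $f=\psi(x')e^{\theta M(x')}\pi(x')r$, with a cutoff $\psi$ equal to one near $0$ and a vector $r$ with $\pi(0)r\ne0$. For this profile the leading term in \eqref{eq:wkb} vanishes. Hence $e_k=[f]_k/\|[f]_k\|$ satisfies \eqref{eq:negl}.

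\emph{Condition (G).} We first show that $|f|_*\le C\sqrt\delta\,\|f\|$ if $f$ is supported in a small ball $B_\delta(x_0)$. We may take $f\in C_c^\infty(\Omega\cap B_\delta(x_0))$. For each $i$ choose coordinates $(\theta,y)$ centered at $x_0$ with $\mathbf a_i\cdot\nabla=\partial_\theta$. Put $g_i=\zeta(\theta)\int_{-\infty}^\theta f_i\dd\theta'$ with a fixed cutoff $\zeta$ as above. Then $g=(g_1,\dots,g_n)\in\mathcal E$. By the Cauchy--Schwarz inequality, $g$ and $\cL g-f$ have norm at most $C\sqrt\delta\,\|f\|$.

Now use the coordinates of $\mathbf a_1$ in a small box $|\theta|\le\theta_0$. Let $\psi\in C_c^\infty(\R^{d-1})$ equal one near $0$. By (G), the part of the support of $\psi(ky)$ that lies in the box and in $\overline\Omega$ shrinks to $x_0$. Let $e_k$ be $(\psi(ky),0,\dots,0)^T$ on this part and zero elsewhere, normalized in $H$. For large $k$ it belongs to $\mathcal E$, and $\cL e_k=\B e_k$. Thus $e_k$, $\cL e_k$ and $\cL'e_k$ are bounded and supported in shrinking balls, and \eqref{eq:negl} follows.
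\end{proof}

\subsection{Constructing a Two-Sided Family}

A \emph{realization} of a family $F$ on $[0,\infty)$ is a representation
\[
F(t)=QU(t)J,\qquad t\ge0 .
\]
Here $U$ is a $C_0$-semigroup of contractions on a Hilbert space $\mathcal K$, and $J:H\to\mathcal K$ and $Q:\mathcal K\to H$ are bounded. Its \emph{Gram operator} is $\Xi:=J^*J+QQ^*$. Let $\|F\|_\circ$ be the infimum of $\|Q\|\|J\|$ over all realizations. We use the following facts.
\begin{itemize}
\item[(R1)] By the dilation theorem of Sz.-Nagy \cite[Thm.~I.8.1]{SNF}, $U$ may be replaced by an orthogonal group on a larger space without changing $\|Q\|$ and $\|J\|$.
\item[(R2)] $\|\cdot\|_\circ$ is a norm. It dominates $\sup_t\|F(t)\|$ and is invariant under taking adjoints and rescaling time. If $F$ has a realization with Gram operator $\Xi$ and $\|G\|_\circ<\varepsilon$, then $F+G$ has one with Gram operator at most $\Xi+2\varepsilon I$. For this and for the triangle inequality, scale so that $\|J\|=\|Q\|$ and take direct sums.
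\item[(R3)] If $Fx\in H^1(0,\infty;H)$ for all $x$, then $\|F\|_\circ\le\sup_{\|x\|\le1}\|(F-\dot F)x\|_{L^2}$. Indeed,
\[
F(t)x=\int_0^\infty e^{-r}(F-\dot F)(t+r)x\dd r,
\]
which is a realization by the left shift on $L^2(0,\infty;H)$.
\end{itemize}

By Phillips' theorem \cite{Ph}, \eqref{eq:pair} implies that there is a two-sided semigroup $S_*$ with $\|S_*(t)\|\le e^{\lambda_0t}$. We recall the argument. Put $L=\cL+\lambda_0$ and $L'=\cL'+\lambda_0$. The maps $(I+L)w\mapsto(I-L)w$ for $w\in\cD$ and $(I+L')v\mapsto(I-L')v$ for $v\in\cD'$ are contractions and are adjoint to each other. By Parrott's completion theorem \cite{Par}, some contraction $Z$ on $H$ extends the first while $Z^*$ extends the second. Since $I+Z^*$ has dense range, $I+Z$ is injective. The operator $(I-Z)(I+Z)^{-1}$ is maximal accretive and extends $L|_{\cD}$, and its adjoint extends $L'|_{\cD'}$.

In case (ii), \eqref{eq:pair} also holds for $-\cL$ and $-\cL'$. So in that case $S_*$ extends to negative times as a two-sided family.

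Extend $S_c$ and $S_o$ by zero to $t<0$. Then $\D S_c=\D'S_o=\delta_0I$, with the Dirac measure $\delta_0$. For convolutions in time we have
\[
\D(F*G)=(\D F)*G,\qquad \D'(F*G)=F*\D'G .
\]
Fix a smooth function $\chi$ with $\chi=1$ for $t\le t_1/2$ and $\chi=0$ for $t\ge t_1>0$. In case (ii) we require $t_1+T_1+T_2<T$. For a two-sided family $F$ define
\begin{equation}\label{eq:cut}
\mathcal CF:=\chi F-S_c*(\dot\chi F)-(\dot\chi F)*S_o+S_c*(\ddot\chi F)*S_o .
\end{equation}
The rules above give
\[
\D\,\mathcal CF=\dot\chi F-\dot\chi F-(\ddot\chi F)*S_o+(\ddot\chi F)*S_o=0,
\]
and likewise $\D'\mathcal CF=0$. Thus $\mathcal CF$ is two-sided and admissible, and it equals $F$ for $t\le t_1/2$.

\begin{lem}\label{lem:start}
The family $S^0:=\mathcal CS_*$ on $[0,\infty)$ has a realization.
\end{lem}

\begin{proof}
By (R1), $e^{-\lambda_0t}S_*(t)$ has a realization by a group. By the formula in (R3), every $\kappa\in C_c^\infty(\R)$ is a matrix coefficient of the translation group on $L^2(\R)$. Taking tensor products, we obtain a realization of $\chi S_*$. In the same way, $F=\dot\chi S_*$ and $F=\ddot\chi S_*$, extended by zero, have the form $F(t)=QU(t)J$ for \emph{all} $t\in\R$, with an orthogonal group $U$. Convolution with $S_c$ from the left replaces $Q$ by $\int_0^\infty S_c(r)QU(-r)\dd r$. Convolution with $S_o$ from the right replaces $J$ by $\int_0^\infty U(-r)JS_o(r)\dd r$. Both operators are bounded, so each term of \eqref{eq:cut} has a realization.
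\end{proof}

\subsection{Storing a Solution in a Boundary Layer}

\begin{lem}\label{lem:store}
Let $w$ be an admissible solution with $w(0)=0$. Assume that $w(t)=QU(t)\alpha$ for a contraction semigroup $U$ on $\mathcal K$, a bounded $Q:\mathcal K\to H$ and $\alpha\in\mathcal K$. Then there are admissible two-sided families $F_k$ with
\[
F_k(0)=0,\qquad\|F_k-w\otimes e_k\|_\circ\to0 .
\]
The same holds for $e_k\otimes v$ in place of $w\otimes e_k$, if $v$ is an adjoint solution with these properties.
\end{lem}

\begin{proof}
The last statement follows from the first by exchanging the system with its adjoint.

\emph{Step 1: smoothing.} Extend $w$ by zero to $t<0$. It remains a solution. Let $\rho\in C_c^\infty(0,1)$ be nonnegative with integral one, and put $\rho_\varepsilon=\varepsilon^{-1}\rho(\cdot/\varepsilon)$. For small $\varepsilon$, the function $w*\rho_\varepsilon$ and all its derivatives are admissible solutions that vanish for $t\le0$. By (R1) we may take $U$ to be a group. For $t\ge0$ we then have
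\[
(w*\rho_\varepsilon)(t)=QU(t)\alpha_\varepsilon-z_\varepsilon(t/\varepsilon),
\]
where
\[
\alpha_\varepsilon=\int\rho_\varepsilon(r)U(-r)\alpha\dd r,\qquad z_\varepsilon(\tau)=\int_0^1\rho(\tau+r)\,QU(-\varepsilon r)\alpha\dd r .
\]
Clearly $\alpha_\varepsilon\to\alpha$. Since $Q\alpha=0$, also $z_\varepsilon\to0$ in $H^1(0,\infty;H)$. By (R2) and (R3), $\|(w*\rho_\varepsilon-w)\otimes e_k\|_\circ\to0$ as $\varepsilon\to0$, uniformly in $k$. By a diagonal argument it suffices to treat $w*\rho_\varepsilon$, which we call $w$ from now on.

\emph{Step 2: an approximate family.} Put $F_k^0:=w\otimes p_k'-\dot w\otimes g_k'$. Then $\D F_k^0=0$ and
\[
R_k:=\D'F_k^0=w\otimes\cL'p_k'+\dot w\otimes(p_k'-\cL'g_k')-\ddot w\otimes g_k' .
\]
Also $\D R_k=0$, because $w$, $\dot w$ and $\ddot w$ are solutions. By Lemma \ref{lem:layer}, $R_k$ and $F_k^0-w\otimes e_k$ tend to zero in operator norm together with their time derivatives. The convergence is uniform with a fixed exponential weight in time.

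\emph{Step 3: correction.} The family
\[
F_k^+:=F_k^0-R_k*S_o
\]
is two-sided on $\R$ and vanishes for $t\le0$. In case (i) it is admissible, and $\|F_k^+-w\otimes e_k\|_\circ\to0$ by (R3). We then take $F_k=F_k^+$.

In case (ii), $F_k^+$ may vanish too late. Let $w$ vanish after $T'<T$ and put
\[
F_k^-(t):=F_k^0(t)+\int_t^\infty R_k(r)S_*(t-r)\dd r .
\]
This family is two-sided on $\R$ and vanishes for $t\ge T'$. Both $F_k^\pm-F_k^0$ tend to zero in operator norm, locally uniformly in time and with all derivatives. Define
\[
F_k:=F_k^-+\mathcal C(F_k^+-F_k^-).
\]
It is two-sided and admissible, and $F_k(0)=F_k^+(0)=0$. In \eqref{eq:cut} time derivatives can be placed on the smooth factor. Hence $F_k-w\otimes e_k\to0$ in $C^1([0,T])$, and (R3) concludes the proof.
\end{proof}

\subsection{Perturbing a Family with a Uniform Bound}

Let $\Xi^0$ be the Gram operator of a realization of $S^0$, and put $\Lambda:=\|\Xi^0\|+2$. Let $\mathcal S_0$ be the set of admissible two-sided families $S$ on $[0,\infty)$ with $S(0)=I$ that have a realization with
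\begin{equation}\label{eq:class}
\|\Xi\|<\Lambda,\qquad\|\Xi\|_{\mathrm{ess}}<\Lambda-1 .
\end{equation}
Here $\|\cdot\|_{\mathrm{ess}}$ is the norm modulo compact operators. We have $S^0\in\mathcal S_0$, and $\|S(t)\|\le\Lambda$ for all $S\in\mathcal S_0$.

The essential point of the next lemma is that the amplitude $\vartheta$ does not depend on how close $\|\Xi\|$ is to $\Lambda$.

\begin{lem}\label{lem:pert}
Put $\vartheta=1/(16\Lambda^3)$. Let $S\in\mathcal S_0$, $r\ge0$, $\|x\|\le1$ and
\[
w(t):=\vartheta\big(S(t+r)-S(t)S(r)\big)x .
\]
Then there are an admissible adjoint solution $v$ and, for large $k$, families $S_k\in\mathcal S_0$ with
\[
\sup_{t\ge0}\|S_k(t)-S(t)-w(t)\otimes e_k-e_k\otimes v(t)\|\to0 .
\]
\end{lem}

\begin{proof}
Take a realization $S=QUJ$ satisfying \eqref{eq:class}. Let $\mathcal K_0$ be the linear span of the vectors $U(s)^*Q^*y$ with $s\ge0$ and $y\in H$. Compressing $U$, $J$ and $Q$ to the closure of $\mathcal K_0$ preserves $S$ and does not increase $\Xi$. So we may assume that $\mathcal K_0$ is dense in $\mathcal K$. Put
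\[
X=J^*J,\qquad Y=QQ^*,\qquad N=\Lambda I-X-Y .
\]
Then $N$ is positive and invertible. Since $QJ=I$, we have $\Lambda^{-1}I\le X\le\Lambda I$. The vector
\[
\alpha:=\vartheta(I-JQ)U(r)Jx
\]
satisfies $Q\alpha=0$, $QU(t)\alpha=w(t)$ and $\|\alpha\|\le\vartheta(1+\Lambda)\sqrt\Lambda\le1/(8\Lambda)$.

\emph{Step 1: a compensating vector.} We find $\beta\in\mathcal K$ with $J^*\beta=0$ and $\|\beta\|\le1/8$ such that $f:=J^*\alpha+Q\beta$ satisfies
\begin{equation}\label{eq:comp}
|\la f,z\ra|\le\tfrac18\la Nz,z\ra^{1/2}\qquad(z\in H).
\end{equation}
Put $\Theta:=Q^*-JX^{-1}$ and $G:=Y-X^{-1}$. From $QJ=I$ and $Q\alpha=0$ we get
\[
J^*\Theta=0,\qquad Q\Theta=\Theta^*\Theta=G,\qquad J^*\alpha=-X\Theta^*\alpha .
\]
In particular $G\ge0$. The positive invertible operator $G+N=\Lambda I-X-X^{-1}$ commutes with $X$. Therefore
\[
|\la J^*\alpha,z\ra|^2\le\|\alpha\|^2\la GXz,Xz\ra\le\|\alpha\|^2\la(G+N)Xz,Xz\ra\le\tfrac1{64}\la(G+N)z,z\ra .
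\]
Taking $z=b:=(G+N)^{-1}J^*\alpha$ gives $\la Gb,b\ra+\la Nb,b\ra\le1/64$. Let $\beta:=-\Theta b$. Then $J^*\beta=0$ and $\|\beta\|^2=\la Gb,b\ra\le 1/64$. Moreover $f=(G+N)b-Gb=Nb$, and \eqref{eq:comp} follows from the Cauchy--Schwarz inequality for $N$.

\emph{Step 2: the new realization.} On $\mathcal K\oplus\mathcal K$, with the semigroup $U\oplus U$, define
\[
J_kz=\big(Jz+\la z,e_k\ra\alpha,\ \la z,e_k\ra\alpha\big),\qquad Q_k(h_1,h_2)=Qh_1+\la h_1-h_2,\beta\ra e_k .
\]
This realizes $S+w\otimes e_k+e_k\otimes v$ with $v(t):=J^*U(t)^*\beta$. Its Gram operator is
\[
\Xi_k=\Xi+f\otimes e_k+e_k\otimes f+2(\|\alpha\|^2+\|\beta\|^2)\,e_k\otimes e_k .
\]
By \eqref{eq:class} we have $\|N^{-1}\|_{\mathrm{ess}}<1$. Since $e_k\rightharpoonup0$, it follows that $\la N^{-1}e_k,e_k\ra\le1$ for large $k$. This means $\la e_k,z\ra^2\le\la Nz,z\ra$ for all $z$. With \eqref{eq:comp} we obtain
\[
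\Xi_k\le\Xi+\big(\tfrac14+\tfrac1{16}\big)N .
\]

The bounded projection $I-Q^*J^*$ maps $\mathcal K$ onto $\ker J^*$ and preserves $\mathcal K_0$. Hence $\mathcal K_0\cap\ker J^*$ is dense in $\ker J^*$. Replace $\beta$ by a nearby element of this set, so that still
\[
\Xi_k\le\Xi+\tfrac12N=\Lambda I-\tfrac12N\qquad\text{for all large }k .
\]
Now $v$ is a finite sum of functions $S(\cdot+s)^*y$. So it is an admissible adjoint solution, and $v(0)=J^*\beta=0$. Since $\Xi_k-\Xi$ has finite rank, $\Xi_k$ satisfies both inequalities in \eqref{eq:class} with a margin independent of $k$.

\emph{Step 3: restoring the equations.} Lemma \ref{lem:store} gives families $F_k$ for $w\otimes e_k$ and $\widetilde F_k$ for $e_k\otimes v$. The family $S_k:=S+F_k+\widetilde F_k$ is two-sided and admissible, and $S_k(0)=I$. Its distance in $\|\cdot\|_\circ$ from the family of Step 2 tends to zero. By (R2), $S_k\in\mathcal S_0$ for large $k$, and the stated convergence holds.
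\end{proof}

\subsection{Passing to a Semigroup}

Consider families bounded by $\Lambda$, with the topology of locally uniform convergence of all functions $t\mapsto\la S(t)x,y\ra$. It is metrizable because $H$ is separable. Let $\mathcal S$ be the closure of $\mathcal S_0$. For $S\in\mathcal S_0$ and $y\in\cD'$, the function $\la S(\cdot)x,y\ra$ has Lipschitz constant at most $\Lambda\|x\|\|\cL'y\|$. By the Arzel\`a--Ascoli theorem, $\mathcal S$ is compact. Its elements are two-sided and satisfy $S(0)=I$. In case (ii) they vanish for $t\ge T$.

Let $t\ge0$ be rational and let $y$ belong to a fixed countable dense subset of $H$. The function $S\mapsto\|S(t)^*y\|$ is lower semicontinuous on $\mathcal S$, so it is continuous on a dense $G_\delta$ set. By Baire's theorem these countably many functions have a common point of continuity $\overline S\in\mathcal S$. Weak convergence together with convergence of norms gives strong convergence. Hence, for these $t$ and $y$,
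\begin{equation}\label{eq:strong}
S^m\to\overline S\text{ in }\mathcal S\quad\Longrightarrow\quad S^m(t)^*y\to\overline S(t)^*y\text{ in }H .
\end{equation}

Fix such $t$ and $y$, as well as $r\ge0$ and $\|x\|\le1$. Choose $S^m\in\mathcal S_0$ with $S^m\to\overline S$, and apply Lemma \ref{lem:pert} to $S^m$. Since $e_k\rightharpoonup0$, the resulting families $S^m_k$ converge to $S^m$ in $\mathcal S$ as $k\to\infty$, and
\[
\|(S_k^m(t)-S^m(t))^*y\|\to\vartheta\,\big|\la(S^m(t+r)-S^m(t)S^m(r))x,y\ra\big| .
\]
Choose $k=k(m)$ so large that $S_{k(m)}^m\to\overline S$ and that the two sides differ by at most $1/m$. By \eqref{eq:strong}, applied to both sequences, the left side tends to zero as $m\to\infty$. Again by \eqref{eq:strong},
\[
\la S^m(r)x,S^m(t)^*y\ra\to\la\overline S(r)x,\overline S(t)^*y\ra .
\]
Therefore $\la(\overline S(t+r)-\overline S(t)\overline S(r))x,y\ra=0$. By density and weak continuity, $\overline S(t+r)=\overline S(t)\overline S(r)$ for all $t,r\ge0$.

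Thus $\overline S$ is a two-sided semigroup, and so $\overline S=S_V$ for a static feedback $V$. In case (i), undoing the shift gives $\|S_V(t)\|\le\Lambda e^{-\omega t}$. In case (ii), $S_V(T)=0$. This proves Theorem \ref{thm:main}. \qed

\begin{rem}\label{rem:form}
Let $\Gamma=\partial\Omega$. Every static feedback can then be written as a map from outgoing to incoming data.

(a) Let $\mathcal T=\frac12(\cL-\cL')$ act on $W=D(\cL_{\max})$. Let $W_0$ be the closure of $\cD$ in the graph norm. It consists of the functions whose trace $\A(x,\nn)w$ vanishes \cite{Rau}, and $W_0\subset V$. For $\lambda>0$, von Neumann's formula splits $w\in W$ as $w_0+w_{\mathrm{in}}+w_{\mathrm{out}}$, with
\[
w_0\in W_0,\qquad w_{\mathrm{in}}\in\ker(\lambda+\mathcal T),\qquad w_{\mathrm{out}}\in\ker(\lambda-\mathcal T).
\]
The last two parts depend only on the trace of $w$. For $\mathcal T=\partial_x$ on an interval, they are the exponentials attached to the inflow and the outflow end. For large $\lambda$, the map $\lambda+\mathcal T:V\to H$ is bijective. Given $z\in\ker(\lambda-\mathcal T)$, solve $(\lambda+\mathcal T)w=2\lambda z$ in $V$ and put $Kz=w-z$. Then $K$ is bounded between the two kernels, and
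\[
V=\{w\in W:\ w_{\mathrm{in}}=Kw_{\mathrm{out}}\}.
\]

(b) For diagonal systems, elements of $W$ have traces along almost every characteristic \cite{Bar}. The inflow trace $u$ of $w\in V$ is a linear function of its outflow trace. Indeed, suppose that the outflow trace vanishes. Let $\theta_i(x)\in(0,\infty]$ be the time since the $i$-th characteristic through $x$ entered $\Omega$. The function $w^s=(e^{-s\theta_i}w_i)_i$ has the same traces as $w$, so $w^s\in V$. Also $(s+\cL)w^s$ is bounded as $s\to\infty$. By the Hille--Yosida estimate, $s\|w^s\|$ is bounded. By Fatou's lemma,
\[
\sum_i\int_{\{\mathbf a_i\cdot\nn<0\}}u_i^2\,|\mathbf a_i\cdot\nn|\dd\sigma\le\liminf_{s\to\infty}2s\|w^s\|^2=0 .
\]
Thus the feedback computes the inflow from the current outflow, as in \cite{HT1}. We do not claim that this map is bounded on $L^2(\partial\Omega)$, or that the closed loop is robust to delays.
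\end{rem}

\begin{rem}\label{rem:dyn}
Consider a linear dynamic controller with state space $H_1$, whose closed loop has the generator $-\mathcal A$ on $H\oplus H_1$. That it measures and acts only on $\Gamma$ means $\mathcal A(w,0)=(\cL w,0)$ for $w\in\cD$ and $\mathcal A^*(v,0)=(\cL'v,0)$ for $v\in\cD'$. The compression of its semigroup to $H$ is then two-sided. Under (E) or (G), its decay rate is therefore at most $\omega_s$.
\end{rem}

\section{Application to Transport Systems and Subsonic Flows}\label{sec:app}

Theorem \ref{thm:main} reduces the existence of a static feedback to two open-loop questions. We answer them in two examples by classical methods, and then compare with one dimension.

\subsection{Constant Velocities and Arbitrary Coupling}

\begin{cor}\label{cor:diag}
Let $d\ge2$, let $\Omega$ be strictly convex and let $\Gamma=\partial\Omega$. Consider
\[
\partial_tw_i+\mathbf a_i\cdot\nabla w_i+(\B(x)w)_i=0,\qquad i=1,\dots,n,
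\]
with constant $\mathbf a_i\ne0$ and any continuous $\B$. Let $\xi$ be a unit vector with $m:=\min_i|\mathbf a_i\cdot\xi|>0$, and let $\ell$ be the width of $\Omega$ in the direction $\xi$. Then for every $T>2\ell/m$ there is a static feedback with $S_V(T)=0$.
\end{cor}

\begin{proof}
Condition (G) holds at any boundary point with $\nn\cdot\mathbf a_1=0$. The adjoint system has the same form, so it suffices to show $T_c\le\ell/m$. We exchange the roles of time and one space variable, as in \cite{LR}.

Choose coordinates with $\xi=(1,0,\dots,0)$ and $\Omega\subset\{|x_1|<\ell/2\}$. Extend $\B$ and $w_0$ by zero, and let $\widetilde w$ be the solution on $\R^d$. Put $\tau=\ell/(2m)$. Take a smooth $\kappa(t)$ that equals $1$ for $t\le\tau+\varepsilon$ and $0$ for $t\ge\tau+2\varepsilon$. Solve
\[
(\partial_t+\cL)z=\dot\kappa\,\widetilde w\quad(t\in\R,\ |x_1|<\ell/2),\qquad z=0\quad(x_1=0).
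\]
After dividing the $i$-th equation by $\mathbf a_i\cdot\xi$, this is an evolution equation in $x_1$ on $L^2(\R\times\R^{d-1})$. It is a bounded perturbation of translations that move $t$ with speed at most $1/m$. Hence it has a unique solution, which vanishes unless $\varepsilon\le t\le2\tau+2\varepsilon$.

Each $z_i$ is the integral of an $L^2$ function along its characteristics from $x_1=0$. So $z$ is continuous in time with values in $L^2$, and $\|z(t)\|\le C\|w_0\|$. Thus $S(t)w_0=(\kappa\widetilde w-z)(t)|_\Omega$ is a linear control strategy that vanishes after $\ell/m+2\varepsilon$.
\end{proof}

The time bound does not depend on $\B$. No Lyapunov weight is assumed, and the velocities may be opposite or non-collinear.

\subsection{Subsonic Euler Equations}

Linearizing the barotropic Euler equations at a constant state with velocity $\overline v$ and sound speed $c$ gives, after scaling,
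\begin{equation}\label{eq:euler}
\partial_t\varrho+\overline v\cdot\nabla\varrho+c\operatorname{div}v=0,\qquad\partial_tv+\overline v\cdot\nabla v+c\nabla\varrho=0 .
\end{equation}

\begin{cor}\label{cor:euler}
Let $d\ge2$, $0<|\overline v|<c$ and $\Gamma=\partial\Omega$. In every bounded smooth domain, \eqref{eq:euler} has a static feedback that brings all solutions to rest in finite time.
\end{cor}

\begin{proof}
We have $\det\A(\xi)=(\overline v\cdot\xi)^{d-1}\big((\overline v\cdot\xi)^2-c^2|\xi|^2\big)$, and the last factor is negative definite. Thus (E) holds wherever $\overline v\cdot\nn\ne0$, for instance where $\overline v\cdot x$ is maximal on $\overline\Omega$.

For controllability we use Russell's argument \cite{Rus}. Let $E(t)$ be the solution group on $L^2(\R^d)$. It is the acoustic group composed with a translation by $\overline vt$. Its convolution kernel is homogeneous of degree $-d$ in $(t,x)$. For $t\ne0$ it is smooth except where $|x-\overline vt|\in\{0,c|t|\}$. Since $0<|\overline v|<c$, it is smooth on a conic neighborhood of the half-axes $x=0$, $t\neq0$. Hence
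\[
\|1_\Omega E(\pm\tau)1_\Omega\|\le C\tau^{-d}<1
\]
for large $\tau$. Seek $w(t)=(E(t)a+E(t-\tau)b)|_\Omega$ with $a,b\in H$, extended by zero. The equations $w(0)=w_0$ and $w(\tau)=0$ are uniquely solvable by a Neumann series. Continuing $w$ by zero gives $T_c\le\tau$. Reversing time gives $T_o\le\tau$.
\end{proof}

The same computation verifies (E) for the symmetrized linearization at any smooth steady flow that is subsonic and transversal to the boundary at one point of $\Gamma$. So Theorem \ref{thm:main} also applies to such flows.

\subsection{The One-Dimensional Case}

The example of Bastin and Coron is
\[
\partial_tw_1+\partial_xw_1+w_2=0,\qquad\partial_tw_2-\partial_xw_2+w_1=0,\qquad0<x<\ell,
\]
with the conservative condition $w_1=w_2$ at $x=\ell$ and with $\Gamma=\{0\}$. Backstepping \cite{CVKB} applies to the system and to its adjoint, so $T_c,T_o<\infty$ and $\omega_c=\omega_o=\infty$. The static feedbacks are the laws $w_1(t,0)=kw_2(t,0)$. For $\ell\ge\pi$ none of them is exponentially stabilizing \cite{BC,HWZ}. Hence both parts of Theorem \ref{thm:main} fail for $d=1$.

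\section{Summary}

We have determined the optimal decay rate of static, spatially nonlocal boundary feedback for linear symmetric hyperbolic balance laws in $d\ge2$ dimensions under (E) or (G). It is the smaller of the open-loop rates of the system and its adjoint. When the uncontrolled boundary is empty or conservative, static finite-time stabilization is equivalent to null controllability of both by linear strategies. The proof stores the memory of a controller in boundary layers. The exact value of $T_s$, explicit formulas for the feedback and the extension to quasilinear systems remain open.

\end{document}
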